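# Decorrelation and locality up to the satisfiability threshold in random CSPs with independent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above the condensation point, distant variables of a random constraint satisfaction problem are expected to be correlated under the uniform measure on solutions. We ask whether the set of solutions forces these correlations, or whether they come from the choice of weights.

We consider any ensemble with independent constraints, such as $k$-SAT or coloring of Erdős–Rényi graphs, at any density below the satisfiability threshold. We construct a measure on solutions under which any fixed number of randomly chosen variables are asymptotically independent. Moreover, the marginals are determined by the isomorphism types of the neighborhoods, up to a mean square error exponentially small in their radius. The table from types to marginals may depend on the instance. For $k$-SAT with $k\ge3$ and $N$ variables, the measure can be chosen within relative entropy $\varepsilon N$ of the uniform one, for any $\varepsilon>0$.

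The construction adds a small density of random constraints and averages over them. It also shows that random not-all-equal SAT has exponentially many pairwise nearly orthogonal solutions at every density below its threshold.

---

A constraint satisfaction problem (CSP) asks for an assignment $x\in\mathcal X^N$ that meets a list of constraints. We fix a finite alphabet $\mathcal X$, an integer $k\ge2$, and a distribution on functions $\psi:\mathcal X^k\to\{0,1\}$. A random constraint requires a random $\psi$ to equal $1$ on a uniformly random ordered $k$-tuple of distinct variables. An instance $F$ of density $\alpha$ is a list of $M=\lfloor\alpha N\rfloor$ independent constraints. The main examples are:

(i) $k$-SAT, where $\psi$ forbids one uniformly random element of $\{0,1\}^k$.

(ii) Not-all-equal SAT (NAE-SAT), where $\psi$ forbids a uniformly random element of $\{0,1\}^k$ and its complement.

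(iii) $q$-coloring of an Erdős–Rényi multigraph, where $k=2$ and $\psi$ forbids equal colors.

Ensembles with prescribed degrees are not covered.

We write $\mathcal S(F)$ for the set of solutions, $Z(F)$ for its size, and $\mu=\mu_F$ for the uniform measure on it, defined arbitrarily if $Z(F)=0$. Let $\alpha_{\rm s}$ be the supremum of the densities at which solutions exist with high probability (whp) as $N\to\infty$. For $k$-SAT this is now known to be a sharp threshold [2–4].

### Correlations beyond the condensation point

Krzakala, Montanari, Ricci-Tersenghi, Semerjian and Zdeborová [1] characterized condensation through the following property of a measure $\nu$. For every fixed $n$ and uniformly random indices $i(1),\dots,i(n)$,

$$
\mathbb E\sum_{x_{i(1)},\dots,x_{i(n)}}\big|\nu(x_{i(1)},\dots,x_{i(n)})-\nu(x_{i(1)})\cdots\nu(x_{i(n)})\big|\longrightarrow0. \tag{1}
$$

They predicted that $\mu$ satisfies (1) only up to a density $\alpha_{\rm c}$, smaller than $\alpha_{\rm s}$ in $k$-SAT. Property (1) has since been proved below $\alpha_{\rm c}$ for a class of symmetric models [5, 6]. For $k$-SAT with large $k$, He, Li and Yang [7] located $\alpha_{\rm c}$ and showed that (1) fails at almost every density in $(\alpha_{\rm c},\alpha_{\rm s})$.

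To explain the success of survey propagation, Ref. [1] also argued that a measure favoring smaller clusters still satisfies (1), so that its marginals are accessible to message passing. That argument assumes one-step replica symmetry breaking, but it suggests a question that makes sense without any cluster picture. *Up to what density does $\mathcal S(F)$ carry some measure that satisfies (1) and has locally determined marginals?*

Each requirement alone is easy to meet in examples. A point mass satisfies (1). Conditioning $\mu$ on a few random variables gives (1) approximately [8, 9]. Neither procedure gives control on locality. Conversely, the marginals of a uniform coloring are constant by symmetry, however strong its correlations are.

We show that the two requirements can be met together for every $\alpha<\alpha_{\rm s}$, in every ensemble above. The closest rigorous results beyond $\alpha_{\rm c}$ are second moment computations for selected solutions or clusters [10–12]. These give explicit formulas, which our method does not, but they treat particular models at large $k$.

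Our method comes from the study of disorder chaos. Chatterjee [13] deduced the existence of many nearly optimal states from sensitivity to noise, and used positivity of the noise operator to pass from large perturbations to small ones. We use both ideas. Exponentially many such states were found in mean-field spin glasses in [14]. For diluted models, chaos was studied at large connectivity in [15]. Following [16], Chen, Kim and Sen [17] proved a polynomial bound on the mean square overlap at fixed connectivity, for spin glasses with sign-symmetric couplings. In $k$-SAT, part of a solution survives the noise. The new step is to show that this part is local, with exponentially small failure probability and using only relabeling symmetry. A related reduction of symmetric low-degree estimators to trees appears, for a dense model, in [18].

The next section states the results, and the last one contains the proofs.

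## Results and discussion

Identify each letter of $\mathcal X$ with a standard basis vector of $\mathbb R^{\mathcal X}$. An assignment is then an element of $(\mathbb R^{\mathcal X})^N$, on which we put

$$
\langle u,v\rangle=\frac1N\sum_i u_i\cdot v_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \|u\|_\infty=\max_i|u_i|.
$$

Assignments have norm one, and their Hamming distance is $N(1-\langle x,x'\rangle)$. The mean $m(\nu)=\sum_x\nu(x)\,x$ is the list of the marginals of $\nu$.

The distance between two variables is the number of constraints on a shortest path joining them. The neighborhood $B_\ell(F,i)$ consists of the root $i$ and all constraints that contain a variable at distance less than $\ell$ from $i$, together with their variables. Its *type* is its rooted isomorphism class: we keep the constraint functions and forget the names of the variables and the order of the constraints. Let $(\Pi_\ell u)_i$ be the average of $u_j$ over all $j$ for which $B_\ell(F,j)$ has the same type as $B_\ell(F,i)$. Then $\Pi_\ell$ is an orthogonal projection, and $\|m(\nu)-\Pi_\ell m(\nu)\|$ measures how far the marginals are from being local.

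We call $\nu$ *strongly decorrelated* if for every $\varepsilon>0$ there is $c>0$ such that, whp,

$$
(\nu\otimes\nu)\big\{|\langle x-m(\nu),\,x'-m(\nu)\rangle|>\varepsilon\big\}\le e^{-cN}. \tag{2}
$$

**Lemma 1.** *A strongly decorrelated measure $\nu$ satisfies (1). Also, for every $\varepsilon>0$ there is $c>0$ such that, whp, every probability measure $\nu'$ with relative entropy $D(\nu'\|\nu)\le cN$ satisfies $\|m(\nu')-m(\nu)\|\le\varepsilon$.*

In particular, any cluster whose marginals differ appreciably from those of $\nu$ has exponentially small weight. This is the opposite of condensation.

**Theorem 1.** *Let $0<\alpha<\beta$ and $s\ge0$. Assume that an instance of density $\beta$ has at least $e^{Ns}$ solutions whp; the choice $s=0$ is valid for every $\beta<\alpha_{\rm s}$. Put $\rho=\alpha/\beta$. From an instance $F$ of density $\alpha$ one can define, with random tie-breaking, a probability measure $\nu$ with the following properties.*

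*(a) Whp, $\nu$ is supported on $\mathcal S(F)$ and $\max_x\nu(x)\le e^{-Ns+o(N)}$.*

*(b) The measure $\nu$ is strongly decorrelated.*

*(c) For every $\ell\ge0$ and $\varepsilon>0$, whp,*

$$
\|m(\nu)-\Pi_\ell m(\nu)\|^2\le\rho^{\ell+1}+\varepsilon .
$$

The theorem applies to $3$-SAT and $3$-coloring, and assumes nothing about the pattern of replica symmetry breaking.

### Averaging over additional constraints

Extend $F$ to an instance $G$ of density $\beta$, draw a uniform solution of $G$, and forget the added constraints. The result is a random solution of $F$. The measure $\nu$ is its law, conditioned on the most likely value of its local statistics.

Heuristically, different extensions select different clusters of $F$, so the average is spread over exponentially many of them. This resembles the tilt proposed in [1]. We do not claim that the two measures coincide.

The proof rests on a statement that does not involve solutions at all. A *rule* assigns to each instance a random vector in $(\mathbb R^{\mathcal X})^N$. We require its law to ignore the order of the constraints and to commute with relabeling the variables. There is no restriction on its complexity or stability.

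**Theorem 2.** *Let $0<\alpha<\beta$, $\rho=\alpha/\beta$, $\ell\ge0$ and $\varepsilon>0$. Let $G$ have density $\beta$, and let $F$ consist of its first $\lfloor\alpha N\rfloor$ constraints. Suppose that one rule produces an assignment $x$ from $G$, and another, using independent randomness, produces from $F$ a vector $u$ with $\|u\|_\infty\le2$ and $\Pi_\ell u=0$. Then, for $N\ge N_0$,*

$$
\mathbb P\big\{|\langle u,x\rangle|>\rho^{(\ell+1)/2}\|u\|+\varepsilon\big\}\le e^{-cN},
$$

*where $c>0$ and $N_0$ do not depend on the rules.*

Thus a symmetric observer who sees 99% of the constraints can predict only the local part of $x$, even with unlimited computation.

### The uniform measure in $k$-SAT

In $k$-SAT, removing condensation costs an arbitrarily small entropy density. This has a consequence for $\mu$ itself.

**Theorem 3.** *Consider $k$-SAT with $k\ge3$ and $0<\alpha<\alpha_{\rm s}$.*

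*(a) For every $\varepsilon>0$, the parameters $\beta,s$ in Theorem 1 can be chosen so that $\nu\le e^{\varepsilon N}\mu$ whp. In particular $D(\nu\|\mu)\le\varepsilon N$ whp.*

*(b) If $\mu$ is strongly decorrelated at density $\alpha$, then its marginals are local:*

$$
\lim_{\ell\to\infty}\limsup_{N\to\infty}\mathbb E\,\|m(\mu)-\Pi_\ell m(\mu)\|=0.
$$

For large $k$ and soft constraints, replica symmetry is known to imply that belief propagation computes the marginals [19]. Part (b) has a stronger hypothesis and does not identify the local function, but it holds for hard constraints and every $k\ge3$.

### Geometry of the solution set

The next two statements make no reference to a measure.

**Corollary 1.** *In any of our ensembles, let $0<\alpha<\alpha_{\rm s}$ and $\varepsilon>0$. There are $\ell$ and $c>0$ such that whp the following holds for all $\delta\ge0$. If $\mathcal S(F)$ is covered by at most $e^{cN}$ Hamming balls of radius $\delta N$, then some solution lies within distance $(\delta+\varepsilon)N$ of an assignment $y$ in which $y_i$ depends only on the type of $B_\ell(F,i)$.*

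So the solutions cannot all lie in a few small clusters unless a local assignment already comes close to one of them.

**Corollary 2.** *For NAE-SAT with $0<\alpha<\alpha_{\rm s}$ and $0<\varepsilon<1/2$, there is $c>0$ such that whp $F$ has at least $e^{cN}$ solutions whose pairwise distances all lie between $(\frac12-\varepsilon)N$ and $(\frac12+\varepsilon)N$.*

### Consequences for algorithms

By Theorem 1(c), radius $O(\log(1/\varepsilon)/\log(\beta/\alpha))$ suffices to describe the marginals of $\nu$ with mean square error $\varepsilon$. We have not shown that the table from types to marginals is deterministic. After discarding rare large types and rounding, however, it belongs to a finite list independent of $N$ and $F$. A local algorithm with a bounded number of advice bits therefore approximates the marginals.

The marginals also survive the beginning of decimation. Reveal $\theta N$ coordinates of a sample from $\nu$, in any adaptive order. There are at most $|\mathcal X|^{\theta N}$ outcomes. For small $\theta$, the observed outcome thus has probability at least $e^{-cN}$ whp, and Lemma 1 applies to the conditioned measure.

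These facts do not give a search algorithm. They hold at all densities below $\alpha_{\rm s}$, including those where low-degree algorithms for $k$-SAT provably fail [20]. The existence of a decorrelated measure with local marginals therefore cannot by itself explain when such algorithms find solutions.

## Resampling, small components and interpolation

We say that an event has *overwhelming probability* if it fails with probability at most $e^{-cN}$ for some $c>0$ and all large $N$.

### Two facts about neighborhoods

Let $K$ consist of $j$ independent constraints. A constraint in $B_h(K,i)\setminus B_{h-1}(K,i)$ ends a chain of $h$ distinct constraints that starts at $i$ and is linked by $h-1$ other distinct variables. Counting chains gives

$$
\mathbb E\,\#\{\text{constraints in }B_h(K,i)\setminus B_{h-1}(K,i)\}
\le j^h(N-1)^{h-1}\Big(\frac{k(k-1)}{N(N-1)}\Big)^{h-1}\frac kN
\le\Big(\frac{k^2j}{N}\Big)^h. \tag{3}
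$$

The second fact holds for every instance $K$. Fix a type $\tau$ with at most $L$ constraints. Then

$$
\text{adding or removing one constraint changes }\{i:B_h(K,i)\cong\tau\}\text{ in at most }k\sum_{r<h}(kL)^r\text{ elements.} \tag{4}
$$

Indeed, suppose that adding a constraint $a$ to $K$ changes the membership of $i$. Then $B_h(K,i)$ has at most $L$ constraints, and $K$ contains a path of length less than $h$ from $i$ to a variable of $a$. Every variable on this path has degree at most $L$ in $K$. Counting such paths from $a$ gives (4).

### Resampling most constraints

Put $M'=\lfloor\beta N\rfloor$. One step of the *resampling chain* adds $M'-M$ fresh constraints to an instance with $M$ constraints, and then keeps a uniformly random ordered selection of $M$ of the $M'$ constraints.

**Lemma 2.** *Fix integers $t\ge1$, $\ell\ge0$ and a number $b>0$. Consider a rule whose output $v$ always satisfies $\|v\|_\infty\le b$ and $\Pi_\ell v=0$, the projection being that of its input. Let $\tilde F$ be obtained from $F$ by $t$ steps of the chain. Let $v,\tilde v$ be the outputs on $F,\tilde F$, drawn with independent randomness. With overwhelming probability, uniformly over the rule,*

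$$
|\langle v,\tilde v\rangle|\le3b^2\sigma^{\ell+1},\qquad \sigma=2k^2\alpha\rho^t.
$$

*Proof.* Let $J\subseteq[M]$ index the constraints of $F$ that survive all $t$ steps, and let $K$ be the instance they form. The set $J$ is independent of $(F,v)$ and is uniform given its size. Applying the hypergeometric tail bound at each step gives $|J|\le2\rho^tM$ with overwhelming probability. We condition on $|J|=j\le 2\rho^tM$. All estimates below are uniform in $j$.

*Step 1: the variables in small components.* Fix $\eta>0$. By (3), there is $L$ such that $B_\ell(K,i)$ has more than $L$ constraints with probability at most $\eta$. Let $\mathcal T$ be the finite set of radius-$\ell$ types with at most $L$ constraints. For $\tau\in\mathcal T$ define

$$
V_\tau=\{i:B_\ell(K,i)\cong\tau\},\qquad
W_\tau=\{i:B_{\ell+1}(K,i)\cong\tau\},\qquad
R=[N]\setminus\bigcup_{\tau\in\mathcal T}W_\tau .
$$

Thus $W_\tau\subseteq V_\tau$ consists of the variables whose whole rooted component in $K$ has type $\tau$. If $i\in R$, then either $B_\ell(K,i)$ has more than $L$ constraints or $B_{\ell+1}(K,i)\ne B_\ell(K,i)$. Hence $\mathbb E|R|\le N(\eta+\sigma^{\ell+1})$ by (3). The constraints of $K$ are independent, so (4) and the bounded differences inequality give, with overwhelming probability,

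$$
|R|\le N(\sigma^{\ell+1}+2\eta). \tag{5}
$$

*Step 2: the sums of $v$ over types.* Condition on $(F,v)$. The neighborhood $B_\ell(K,i)$ is determined by which constraints of $B_\ell(F,i)$ belong to $J$. So the probability that $i\in V_\tau$ depends only on the type of $B_\ell(F,i)$. Since $\Pi_\ell v=0$, the sum $\sum_{i\in V_\tau}v_i$ has conditional mean zero.

By (4), exchanging one element of $J$ changes this sum by a bounded amount. Exposing the elements of $J$ one at a time therefore gives a martingale with bounded increments. Azuma's inequality, applied to each coordinate and each $\tau$, yields $\sum_\tau|\sum_{i\in V_\tau}v_i|\le\eta N$ with overwhelming probability. The sets $V_\tau\setminus W_\tau$ are disjoint subsets of $R$, so

$$
\sum_{\tau\in\mathcal T}\Big|\sum_{i\in W_\tau}v_i\Big|\le\eta N+b|R|. \tag{6}
$$

*Step 3: shuffling the components.* Given $(F,v,J)$, the instance $\tilde F$ consists of $K$ and $M-j$ fresh independent constraints. The conditional law of $\tilde v$ is therefore invariant under every automorphism of $K$.

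Given all the preceding variables, choose $\pi$ uniformly among the automorphisms of $K$ that fix pointwise every component with more than $L$ constraints. Then $\langle v,\tilde v\rangle$ has the same law as $N^{-1}\sum_iv_i\cdot\tilde v_{\pi(i)}$. For $i\in W_\tau$, the image $\pi(i)$ is uniform on $W_\tau$. Consequently

$$
\Big|\mathbb E_\pi\sum_{i\notin R}v_i\cdot\tilde v_{\pi(i)}\Big|\le b\sum_\tau\Big|\sum_{i\in W_\tau}v_i\Big|. \tag{7}
$$

Expose $\pi$ one small component at a time. The completions of two different choices at a given step can be coupled to differ on at most two components, each with at most $kL+1$ variables. By Azuma's inequality, the sum on the left of (7) is within $\eta N$ of its mean with overwhelming probability.

The variables in $R$ contribute at most $b^2|R|$. Combining (5)–(7), with overwhelming probability,

$$
|\langle v,\tilde v\rangle|\le2b^2\sigma^{\ell+1}+(4b^2+b+1)\eta .
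$$

Taking $\eta$ small enough proves the lemma. ∎

### From many steps to one

*Proof of Theorem 2.* Put $r=\rho^{(\ell+1)/2}$. Let $v=u/\|u\|$ if $\|u\|>\varepsilon$, and $v=0$ otherwise. This is a rule with $\|v\|\le1$, $\|v\|_\infty\le b:=2/\varepsilon$ and $\Pi_\ell v=0$. Since $\|x\|=1$ and $\|u\|\le2$, the event in the theorem implies $|\langle v,x\rangle|>r+\varepsilon/2$.

For even $n$, define the tensor-valued functions

$$
f(F)=\mathbb E[v^{\otimes n}\mid F],\qquad g(G)=\mathbb E[x^{\otimes n}\mid G].
$$

Both have norm at most one. Let $(Uf)(G)$ be the average of $f$ over all ordered selections of $M$ constraints from $G$. The operator $Q=U^*U$ is positive semidefinite on $L^2$, and it is the transition operator of the resampling chain. Because $g$ ignores the order of the constraints,

$$
\mathbb E\langle v,x\rangle^n=\mathbb E\langle f(F),g(G)\rangle=\mathbb E\langle (Uf)(G),g(G)\rangle\le(f,Qf)_{L^2}^{1/2}.
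$$

The spectral measure of $f$ for $Q$ is supported on $[0,1]$ and has mass at most one. Hölder's inequality gives $(f,Qf)^t\le(f,Q^tf)$ for every integer $t\ge1$. In the notation of Lemma 2, $(f,Q^tf)=\mathbb E\langle v,\tilde v\rangle^n$. Hence

$$
\mathbb E\langle v,x\rangle^n\le\big(\mathbb E\langle v,\tilde v\rangle^n\big)^{1/(2t)}. \tag{8}
$$

Let $\theta_t=3b^2(2k^2\alpha\rho^t)^{\ell+1}$. As $t\to\infty$ we have $\theta_t^{1/(2t)}\to r$. Fix $t$ with $\theta_t^{1/(2t)}\le r+\varepsilon/4$. Lemma 2 and the bound $|\langle v,\tilde v\rangle|\le1$ give

$$
\mathbb E\langle v,\tilde v\rangle^n\le\theta_t^n+e^{-c_1N}.
$$

Choose $n=2\lceil c_2N\rceil$, with $c_2>0$ so small that the right side is at most $2\theta_t^n$ for large $N$. By (8) and Markov's inequality,

$$
\mathbb P\{|\langle v,x\rangle|>r+\varepsilon/2\}\le2\Big(\frac{r+\varepsilon/4}{r+\varepsilon/2}\Big)^n,
$$

which is exponentially small in $N$. ∎

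### Construction of the measure

*Proof of Theorem 1.* Extend $F$ to $G$ as in Theorem 2. Let $x$ be a uniform solution of $G$ if $Z(G)\ge e^{Ns}$, and a uniform assignment otherwise. This is a rule. Define

$$
\lambda_F(\cdot)=\mathbb E\big[\mathbf 1\{Z(G)\ge e^{Ns}\}\,\mu_G(\cdot)\bigm|F\big].
$$

The measure $\lambda_F$ is supported on $\mathcal S(F)$, its atoms are at most $e^{-Ns}$, and it is dominated by the conditional law of $x$ given $F$. Its total mass is at least $1/2$ whp.

For fixed $\ell$, the expected number of distinct radius-$\ell$ types in $F$ is $o(N)$. Indeed, finitely many types have at most $L$ constraints, and by (3) the expected number of variables with larger types is $O(N/L)$. We may thus choose $\ell_N\to\infty$ and $T_N=o(N)$ such that whp at most $T_N$ types of radius $\ell_N$ occur.

The vector $\Pi_{\ell_N}x$ is determined by the number of occurrences of each letter within each type. If the types occur $N_1,N_2,\dots$ times, the number of possible values is whp at most

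$$
\prod_a(N_a+1)^{|\mathcal X|}\le(1+N/T_N)^{|\mathcal X|T_N}=e^{o(N)}.
$$

Choose a value of $\Pi_{\ell_N}x$ of largest $\lambda_F$-mass, breaking ties uniformly at random. Let $\nu$ be $\lambda_F$ restricted to this value and normalized. If $\lambda_F=0$, let $\nu$ be uniform on $\mathcal X^N$. The construction ignores the order of the constraints and commutes with relabeling. Whp,

$$
\nu\le e^{o(N)}\lambda_F, \tag{9}
$$

which proves (a).

Write $m=m(\nu)$, $\bar w=m-\Pi_\ell m$ and $r=\rho^{(\ell+1)/2}$. Apply Theorem 2 with $u=\bar w$. The set $\{x:\langle\bar w,x\rangle>r\|\bar w\|+\varepsilon\}$ has exponentially small expected $\lambda_F$-mass. By Markov's inequality and (9), its $\nu$-mass is exponentially small whp. Integrating against $\nu$ gives

$$
\|\bar w\|^2=\langle\bar w,m\rangle\le r\|\bar w\|+\varepsilon+o(1).
$$

Hence $\|\bar w\|^2\le r^2+2\varepsilon+o(1)$ whp. Since $\varepsilon$ is arbitrary, this proves (c).

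Next draw $x'$ from $\nu$, and apply Theorem 2 with $u=w':=x'-\Pi_\ell x'$, which has norm at most one. Markov's inequality and (9) give, whp,

$$
(\nu\otimes\nu)\{|\langle x,w'\rangle|>r+\varepsilon\}\le e^{-cN/3}. \tag{10}
$$

For $\ell\le\ell_N$ we have $\Pi_\ell=\Pi_\ell\Pi_{\ell_N}$. So, provided $\lambda_F\neq0$, the vector $\Pi_\ell x$ is constant on the support of $\nu$ and equals $\Pi_\ell m$. With $w=x-\Pi_\ell x$, this gives $x-m=w-\bar w$ and $x'-m=w'-\bar w$. The vectors $w,w',\bar w$ have norm at most one, and $\langle w,w'\rangle=\langle x,w'\rangle$. Therefore

$$
|\langle x-m,x'-m\rangle|\le|\langle x,w'\rangle|+3\|\bar w\|.
$$

By (c) and (10), whp this is at most $4(r+\varepsilon)$ outside a set of $\nu\otimes\nu$-mass $e^{-cN/3}$. The measure $\nu$ does not depend on $\ell$ or $\varepsilon$. Taking $\ell$ large and $\varepsilon$ small proves (b). ∎

### Factorization and geometry

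*Proof of Lemma 1.* Write $m=m(\nu)$ and $Y=\langle x-m,x'-m\rangle$, so that $|Y|\le2$. For every $p\ge1$,

$$
\frac1{N^p}\sum_{i_1,\dots,i_p}\Big|\mathbb E_\nu\bigotimes_{a=1}^p(x_{i_a}-m_{i_a})\Big|^2=\mathbb E_{\nu\otimes\nu}Y^p,
$$

and the right side tends to zero in expectation by (2). The joint law in (1) is the tensor $\mathbb E_\nu\bigotimes_a x_{i(a)}$. Substitute $x_i=m_i+(x_i-m_i)$ and expand. One term is the product of the marginals, and each of the others contains one of the centered tensors above. This proves (1).

Let $c_0$ be the constant in (2) for the accuracy $\varepsilon^2/2$. Apply the entropy inequality $P'(A)\le(D(P'\|P)+\log2)/\log(1/P(A))$ to $P'=\nu'\otimes\nu'$ and $P=\nu\otimes\nu$. It gives

$$
\|m(\nu')-m\|^2=\mathbb E_{\nu'\otimes\nu'}Y\le\frac{\varepsilon^2}2+2\,\frac{2cN+\log2}{c_0N}.
$$

This is at most $\varepsilon^2$ for small $c$ and large $N$. ∎

*Proof of Corollary 1.* Take $\nu$ from Theorem 1 with $\beta\in(\alpha,\alpha_{\rm s})$ and $s=0$, and write $m=m(\nu)$. Choose $\ell$ such that $\|m-\Pi_\ell m\|\le\varepsilon/3$ whp, and take $c$ from Lemma 1 for the accuracy $\varepsilon/3$.

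Some ball of the cover, with center $z$, has $\nu$-mass at least $e^{-cN}$. Conditioning on it gives a measure $\nu'$ with $D(\nu'\|\nu)\le cN$ and $\langle z,m(\nu')\rangle\ge1-\delta$. Let $y$ be an assignment maximizing $\langle y,\Pi_\ell m\rangle$, chosen constant on types. Then

$$
\langle y,m\rangle\ge\langle z,\Pi_\ell m\rangle-\varepsilon/3\ge\langle z,m(\nu')\rangle-\varepsilon\ge1-\delta-\varepsilon .
$$

Since $m$ is an average of solutions, one of them is within distance $(\delta+\varepsilon)N$ of $y$. ∎

*Proof of Corollary 2.* Use the rule $x$ from the proof of Theorem 1, with $\beta\in(\alpha,\alpha_{\rm s})$ and $s=0$. Draw $x'$ independently from the conditional law of $x$ given $F$, and put $u_i=x'_i-(\frac12,\frac12)$. This rule also commutes with negating variables, where negating variable $i$ changes the sign of $u_i$. The same holds for its normalization $v$.

For such a rule, Lemma 2 holds without the hypothesis $\Pi_\ell v=0$. Negating all variables in a component of $K$ preserves both $K$ and the law of the fresh constraints. We may therefore omit Step 2, and replace $\pi$ in Step 3 by independent fair negations of the small components. The sum over $i\notin R$ is then a sum of independent, bounded, centered terms, and the rest is unchanged.

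The proof of Theorem 2 now applies to $u$ for every $\ell$. Since $\langle u,x\rangle=\langle x',x\rangle-\frac12$, taking $\ell$ large gives

$$
\mathbb P\{|\langle x,x'\rangle-\tfrac12|>\varepsilon\}\le e^{-c'N}
$$

for some $c'>0$. Whp the exceptional pairs have $\lambda_F\otimes\lambda_F$-mass at most $e^{-c'N/2}$, and $\lambda_F$ has mass at least $1/2$. Draw $\lceil e^{c'N/5}\rceil$ independent solutions from normalized $\lambda_F$. By a union bound, with positive probability no pair is exceptional. These solutions are distinct because $\varepsilon<1/2$. ∎

### Continuity of the entropy

We use two known results on $k$-SAT with $k\ge3$.

First, for $\alpha<\alpha_{\rm s}$ the probability of unsatisfiability is $O(N^{-a})$ for some $a>0$. This follows by Chebyshev's inequality from the variance bound of [3]; see [4, Theorem 2.1, Section 3.1 and Proposition 3.5].

Second, Abbe and Montanari [21, Theorem 1] considered the range of densities where that probability is $O((\log N)^{-1-a})$ for some $a>0$. They proved that there, outside a countable set, $N^{-1}\log Z$ converges in probability to a deterministic limit $\phi(\alpha)\ge0$.

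Thus $\phi$ is defined and nonincreasing on $(0,\alpha_{\rm s})$ outside a countable set. Add its jump points to this set, and call the remaining densities *regular*. By monotonicity, at regular densities the limit is the same for a fixed, binomial or Poisson number of clauses.

To exclude jumps we use the interpolation of Bayati, Gamarnik and Tetali [22], with two blocks of different densities.

**Lemma 3.** *The function $\phi$ extends continuously to $(0,\alpha_{\rm s})$, and $N^{-1}\log Z\to\phi(\alpha)$ in probability at every density in this interval.*

*Proof.* Let $\eta\in(0,1)$ be rational, and let $\alpha_1,\alpha_2,\alpha_3$ be regular densities with

$$
\alpha_3^{-1/(k-1)}\ge(1-\eta)\,\alpha_1^{-1/(k-1)}+\eta\,\alpha_2^{-1/(k-1)}. \tag{11}
$$

We claim that $\phi(\alpha_3)\ge(1-\eta)\phi(\alpha_1)$. Suppose instead that $\phi(\alpha_3)<s<(1-\eta)\phi(\alpha_1)$ for some $s$.

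Take $N\to\infty$ with $\eta N$ an integer, and split the variables into blocks of sizes $N_1=(1-\eta)N$ and $N_2=\eta N$. For $t\in[0,1]$, let $H_t$ contain ${\rm Poisson}(t\alpha_3N)$ random clauses on all variables and ${\rm Poisson}((1-t)\alpha_bN_b)$ random clauses inside block $b$, for $b=1,2$. Independently, let $A$ contain each assignment with probability $e^{-Ns}$. Put

$$
p(t)=\mathbb P\{A\cap\mathcal S(H_t)\ne\emptyset\}.
$$

The choice of $s$ gives $p(0)\to1$ and $p(1)\to0$.

A new clause empties a nonempty set of assignments exactly when all its variables are constant on that set and take the forbidden values. Let $f_b$ count the variables of block $b$ that are constant on $A\cap\mathcal S(H_t)$. Differentiating the Poisson weights gives

$$
p'(t)=2^{-k}\,\mathbb E\left[\mathbf 1\{A\cap\mathcal S(H_t)\ne\emptyset\}\left(\sum_{b=1}^2\alpha_bN_b\frac{\binom{f_b}k}{\binom{N_b}k}-\alpha_3N\frac{\binom{f_1+f_2}k}{\binom Nk}\right)\right].
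$$

Uniformly in $f_1,f_2$, the inner parenthesis equals

$$
\sum_b\alpha_bN_b^{1-k}f_b^k-\alpha_3N^{1-k}(f_1+f_2)^k+O(1).
$$

Hölder's inequality and (11) give

$$
(f_1+f_2)^k\le\Big(\sum_b\alpha_bN_b^{1-k}f_b^k\Big)\Big(\sum_bN_b\alpha_b^{-1/(k-1)}\Big)^{k-1}\le\frac{N^{k-1}}{\alpha_3}\sum_b\alpha_bN_b^{1-k}f_b^k .
$$

Hence $p'\ge-Cp$, with $C$ independent of $N$. It follows that $p(1)\ge e^{-C}p(0)$, a contradiction. This proves the claim.

Now fix $\alpha\in(0,\alpha_{\rm s})$, a regular density $\alpha_2>\alpha$, and $\eta$. Condition (11) holds for all regular $\alpha_1<\alpha<\alpha_3$ close enough to $\alpha$. Therefore $\phi(\alpha+)\ge(1-\eta)\phi(\alpha-)$. Letting $\eta\to0$ excludes a jump at $\alpha$. Convergence at $\alpha$ follows because $Z$ decreases when clauses are added. ∎

*Proof of Theorem 3.* By Lemma 3, choose $\beta\in(\alpha,\alpha_{\rm s})$ with $\phi(\beta)>\phi(\alpha)-\varepsilon/4$, and put $s=\max\{0,\phi(\beta)-\varepsilon/4\}$. Theorem 1(a) gives, whp,

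$$
\max_x\nu(x)\le e^{-Ns+o(N)}\le e^{\varepsilon N}/Z(F).
$$

Since $\nu$ is supported on $\mathcal S(F)$ whp, this proves (a).

For (b), fix $\varepsilon>0$ and take $c$ from Lemma 1 applied to $\mu$. Use (a) to choose $\nu\le e^{cN}\mu$. Then $\|m(\mu)-m(\nu)\|\le\varepsilon$ whp, and Theorem 1(c) gives

$$
\limsup_{N\to\infty}\mathbb E\|m(\mu)-\Pi_\ell m(\mu)\|\le\varepsilon+\rho^{(\ell+1)/2}.
$$

Let $\ell\to\infty$ and then $\varepsilon\to0$. ∎

## References

1. Krzakala F, Montanari A, Ricci-Tersenghi F, Semerjian G and Zdeborová L (2007) *Proc. Natl. Acad. Sci. USA* **104**, 10318–10323.
2. Carenini G (2026) *Electronic Colloquium on Computational Complexity*, Report 2026/229.
3. OpenAI (2026) *A limiting satisfiability threshold for every fixed clause size*, preprint, github.com/openai/math.
4. Gamarnik D (2026) *The satisfiability conjecture for random k-SAT formulas. Human-friendly exposition of the recent OpenAI resolution*, arXiv:2611.10139.
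5. Coja-Oghlan A, Efthymiou C and Jaafari N (2015) *Local convergence of random graph colorings*, arXiv:1501.06301.
6. Coja-Oghlan A, Kapetanopoulos T and Müller N (2018) *The replica symmetric phase of random constraint satisfaction problems*, arXiv:1802.09311.
7. He K, Li Z and Yang K, *Condensation and counting in random k-SAT*, arXiv:2612.43793.
8. Montanari A (2008) *Eur. Trans. Telecommun.* **19**, 385–403.
9. Coja-Oghlan A, Krzakala F, Perkins W and Zdeborová L (2018) *Adv. Math.* **333**, 694–795.
10. Coja-Oghlan A and Panagiotou K (2011) *Catching the k-NAESAT threshold*, arXiv:1111.1274.
11. Ding J, Sly A and Sun N (2022) *Ann. Math.* **196**, 1–388.
12. Sly A, Sun N and Zhang Y (2016) *The number of solutions for random regular NAE-SAT*, arXiv:1604.08546.
13. Chatterjee S (2009) *Disorder chaos and multiple valleys in spin glasses*, arXiv:0907.3381.
14. Chen W-K, Handschy M and Lerman G (2018) *Probab. Theory Relat. Fields* **171**, 53–95.
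15. Chen W-K and Panchenko D (2018) *Ann. Appl. Probab.* **28**, 1356–1378.
16. Chatterjee S (2023) *Spin glass phase at zero temperature in the Edwards–Anderson model*, arXiv:2301.04112.
17. Chen W-K, Kim H and Sen A (2024) *Disorder chaos in short-range, diluted, and Lévy spin glasses*, arXiv:2404.09409.
18. Montanari A and Wein AS (2022) *Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation*, arXiv:2212.06996.
19. Coja-Oghlan A, Müller N and Ravelomanana JB (2020) *Belief propagation on the random k-SAT model*, arXiv:2011.02303.
20. Bresler G and Huang B (2021) *The algorithmic phase transition of random k-SAT for low degree polynomials*, arXiv:2106.02129.
21. Abbe E and Montanari A (2010) *On the concentration of the number of solutions of random satisfiability formulas*, arXiv:1006.3786.
22. Bayati M, Gamarnik D and Tetali P (2013) *Ann. Probab.* **41**, 4080–4115.
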